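# Symmetry Is an Exponentially Expensive Source of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mirror symmetry of a model creates a subspace that stochastic gradient descent cannot leave. This effect has been proposed as a general and scalable way to impose hard constraints on learning. We determine what it costs. Suppose that a parametrization of degree $k$ must turn every combination of $n$ linear constraints on $\mathbb R^{n/2}$ into such a subspace. For almost every system of constraints and $2\le k\le n/\log n$, the number of parameters needed to do this by symmetry is $2^{\Theta(n/k)}$. The lower bound holds for all groups of orthogonal symmetries, discrete or continuous, and sign flips attain it. In contrast, an explicit cubic parametrization with $O(n^2)$ parameters creates all the required subspaces without relying on symmetry. For total variation, we prove that one mirror per constraint is exponentially expensive at every fixed degree, while a larger family of noncommuting mirrors achieves subexponential size.

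## 1 Introduction

The way a model is parametrized decides which structures survive training. Writing a weight as a product of two factors makes it sparse under weight decay, and writing a matrix as a product makes it low-rank. Ziyin (2024) traced these effects to one cause. If the loss is invariant under a reflection $I-2OO^T$, then stochastic gradient descent (SGD) preserves the condition $O^Tw=0$, and strong weight decay favors it.

That work also proposes to use this mechanism by design. Given a projection $P$, one wants many entries of $P\theta$ to vanish. Its algorithm, differentiable constraint by symmetry (DCS), substitutes
$$\theta=(I-P)v+(Pw)\odot(Pu),$$
which has degree two and triples the number of parameters. For diagonal $P$, this is the usual Hadamard parametrization. For other $P$, it can fail. If $P$ projects onto $(1,-1)$, both terms are multiples of $(1,1)$, so no $\theta$ with $P\theta\ne0$ is represented. We ask whether any other formula, with any other symmetries, can achieve the goal of DCS at a similar cost.

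We consider per-sample objectives
$$\ell_\gamma(w)=\ell(T(w))+\gamma\|w\|^2,$$
where $\ell$ is an arbitrary differentiable loss, $\gamma$ is the weight decay, and the *parametrization* $T:\mathbb R^m\to\mathbb R^d$ is a polynomial map. Its degree plays the role of depth: a product of $k$ trainable factors has degree $k$.

We make three contributions:

1. we find the optimal trade-off between degree and size for enforcing generic constraints by symmetry, up to a factor of two in the exponent;
2. we show that the cost is due to symmetry itself, because a cubic map of polynomial size enforces the same constraints by other means;
3. we prove an exponential lower bound for total variation with one mirror per constraint, and show how noncommuting mirrors evade it.

Section 2 states the main theorem and explains its parts. Section 3 treats total variation, and Section 4 reviews earlier work. Proofs are collected in Appendix A.

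## 2 Symmetry Makes Constraints Expensive

### 2.1 Main Theorem

We describe the constraints by a matrix $A\in\mathbb R^{n\times d}$ of rank $d\ge2$, with rows $a_i^T$. The DCS problem for $P=OO^T$ is the case $A=O$, after dropping the unconstrained component $(I-P)\theta$. Up to a linear change of $\theta$, only the column space of $A$ matters, so the two formulations are equivalent.

**Definition 1.** A *pattern* of $A$ is a subspace $F_S=\{\theta: a_i^T\theta=0\text{ for all }i\in S\}$, where $S\subseteq[n]$. An *atom* is a one-dimensional pattern. We write $N$ for the number of atoms.

A pattern of dimension $j$ is a sum of $j$ atoms. To see this, extend a maximal independent set of rows in $S$ to a basis of rows and take the dual basis. For almost every $A$, we have $N=\binom n{d-1}$.

**Definition 2.** A linear subspace $V\subseteq\mathbb R^m$ is *absorbing* if $DT(w)^Tg\in V$ for all $w\in V$ and $g\in\mathbb R^d$. A *symmetry* of $T$ is an orthogonal matrix $R$ with $T\circ R=T$. It is a *mirror* if $R^2=I$. A subspace is *symmetric* if it is the common fixed space of a set of symmetries.

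SGD never leaves an absorbing subspace, whatever the loss, data, learning rate and weight decay. These subspaces are therefore linear stationary conditions in the sense of Ziyin (2024). Every symmetric subspace is absorbing, since $Rw=w$ implies $DT(w)R=DT(w)$. We use orthogonal symmetries because they are the linear maps that preserve weight decay.

**Definition 3.** $T$ *enforces* $A$ if every pattern equals $T(V)$ for some absorbing $V$. It does so *by symmetry* if each $V$ can be chosen symmetric. It does so *by commuting mirrors* if all the symmetries used belong to one commuting family of mirrors.

The pattern $F_\emptyset=\mathbb R^d$ makes $T$ faithful. The other patterns say that any combination of constraints can be locked in, with no further restriction on $\theta$. We do not require that training find these subspaces, so the lower bounds below also cover methods that do.

**Theorem 1.** *Let $k\ge2$. For a parametrization of degree at most $k$ with $m$ parameters, put $M=\binom{m+k-1}{k-1}\le(m+1)^{k-1}$. Then,*

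1. *every $A$ is enforced by commuting mirrors with degree $k$ and $m\le 2kd\,N^{1/(k-1)}$;*
2. *for every $A$, enforcing $A$ by commuting mirrors requires $M\ge N$;*
3. *for almost every $A$, enforcing $A$ by symmetry requires $M\ge\max\{\sqrt N,\ N/d!\}$;*
4. *every $A$ is enforced by a cubic parametrization with $m=(n+1)(d+1)+1$.*

Parts 1 and 2 settle the case of commuting mirrors. Part 3 is the main lower bound, and it assumes nothing about the group or the architecture. Part 4 shows that absorbing subspaces themselves are cheap.

### 2.2 The Price of a Differentiable Constraint

Let $m_k(A)$ be the least number of parameters that enforces $A$ by symmetry with degree at most $k$. Parts 1 and 3 give the following.

**Corollary 1.** *For almost every $A$,*
$$N^{\frac1{2(k-1)}}-1\ \le\ m_k(A)\ \le\ 2kd\,N^{\frac1{k-1}}.$$
*If $n=2d$ and $2\le k\le n/\log n$, then $m_k(A)=2^{\Theta(n/k)}$. If $k$ is fixed and $d=n^{o(1)}$, then $m_k(A)=N^{(1+o(1))/(k-1)}$.*

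Thus no repair of DCS has both constant degree and polynomial size. With only twice as many constraints as dimensions, the least degree that permits polynomial size is $\Theta(n/\log n)$.

### 2.3 Rigidity of Symmetric Solutions

Part 3 does not follow by counting symmetric subspaces. Section 3.2 gives a quartic map whose symmetric subspaces have superpolynomially many different images. The obstruction is arithmetic instead.

Compact groups cannot be deformed continuously except by conjugation. As a result, symmetric subspaces can be moved to positions described by algebraic numbers. Every enforced atom then meets one fixed space of dimension at most $M$ over the real algebraic numbers. The atoms of a generic $A$ are given by its minors, and we show that no rescaling of them fits into a small space of this kind.

The conclusion is not confined to transcendental matrices. For given $m$ and $k$, the matrices that can be enforced by symmetry form a semialgebraic set, by quantifier elimination. A semialgebraic null set is nowhere dense. Hence part 3 holds on an open dense set of full measure.

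### 2.4 Smooth Parametrizations

Parts 2 and 3 extend to any $C^k$ map $T$, provided that on each subspace used for an atom, some derivative of order $1,\dots,k$ is nonzero at the origin. Indeed, the Taylor polynomial of degree $k$ inherits all symmetries of $T$. It maps each of these subspaces into its atom and is nonconstant there, which is all the proofs use.

Suppose, then, that a smooth map of polynomial size enforces a generic $A$ by symmetry, with $n=2d$. On the subspace of some atom, it must vanish to order $\Omega(n/\log n)$. Representing a small $\theta$ there costs $\|w\|^2\ge\|\theta\|^{O(\log n/n)}$. The effective penalty is much closer to $L_0$ than to $L_1$.

### 2.5 Absorbing States without Symmetry

The parametrization in part 4 is
$$T(u,x)=\epsilon\|u\|^2x-\Lambda(s\odot Ax),\qquad u=(u_0,z,s,\Lambda).\tag{1}$$
Here $x\in\mathbb R^d$, $u_0,z\in\mathbb R$, $s\in\mathbb R^n$ and $\Lambda\in\mathbb R^{d\times n}$ are trained, and $\epsilon>0$ is a small constant depending on $A$. The vector $s$ selects constraints, and $\Lambda$ holds their Lagrange multipliers.

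Degree three is the least at which this separation can occur. For a map of degree two, an absorbing subspace contains the linear coefficient vectors and is invariant under the matrices of the quadratic terms. The reflection through it is then a symmetry.

Two more degrees make the constrained solutions stable under weight decay. We call a local minimum *nondegenerate* if its Hessian is positive definite.

**Theorem 2.** *There is a vector $q(u)$ of quadratic forms such that $T_\kappa=T-\kappa\|q(u)\|^2x$ enforces $A$ for every $\kappa$, with the same subspaces $V_F$ as (1). Let $L$ be a $C^2$ loss whose restriction to a pattern $F$ has a nondegenerate local minimum $\theta^*\ne0$. For every small $\gamma>0$ and all sufficiently large $\kappa$, the objective $L(T_\kappa(w))+\gamma\|w\|^2$ on $\mathbb R^m$ has a nondegenerate local minimum $w^*\in V_F$. Its output tends to $\theta^*$ as $\gamma\to0$, and it stays in $V_F$ under $C^2$-small changes of $L$.*

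This result is local. We make no claim about global minima or convergence from a random initialization.

## 3 Examples: Total Variation

We now turn to a concrete system. Let $\theta$ be a $p\times p$ image with $p\ge3$, so that $d=p^2$. The matrix $A_{\rm TV}$ has one row $\theta_i-\theta_j$ for each pair of adjacent pixels. To give it full rank, we add a row that reads the top-left pixel. Its patterns consist of piecewise constant images, and its atoms are spanned by vectors in $\{0,1\}^d$. Put
$$h=(p-2)\lfloor (p-1)/2\rfloor=(1/2-o(1))\,d.$$
Appendix A.3 shows that $N\ge2^h$, so commuting mirrors need $m+1\ge2^{h/(k-1)}$.

### 3.1 One Mirror per Constraint Causes Exponential Size

The Hadamard parametrization gives each constraint its own mirror, and the mirrors can be combined freely. We say that $T$ enforces $A$ *separately* if there are absorbing subspaces $V_1,\dots,V_n$ with $T(\bigcap_{i\in S}V_i)=F_S$ for every $S$.

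**Theorem 3.** *(1) If a parametrization of degree at most $k$, where $k\ge2$, enforces $A_{\rm TV}$ separately, then $m+1\ge\exp(h/k^2)$. (2) For $1\le b\le n$, every $A$ is enforced separately by $n$ commuting mirrors, with degree $2b+1$ and $m\le b\,2^{\lceil n/b\rceil}+d$.*

In part 1, the mirrors need not commute, and the subspaces need not be symmetric at all. Part 2 is a version of DCS that is faithful for every $P$. At $b=n$ it has linear size and linear degree.

### 3.2 Noncommuting Mirrors Can Be Cheaper

One can do better by letting the mirrors depend on the whole pattern.

**Theorem 4.** *Suppose every atom of $A$ is spanned by a vector in $\{0,1\}^d$. For every integer $\rho\ge1$, $A$ is enforced by symmetry, using only mirrors, with degree $2^\rho$ and $m\le 2d\cdot2^{\rho\lceil d^{1/\rho}\rceil}$.*

At degree four, a $p\times p$ image thus needs only $2^{O(p)}$ parameters. Commuting mirrors and separate mirrors both need $2^{\Omega(p^2)}$. This also shows that "almost every" cannot be replaced by "every" in part 3 of Theorem 1.

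## 4 Related Works

Ziyin (2024) introduced DCS and gave no lower bounds. Hadamard parametrizations of sparsity are studied by Hoff (2017), Ziyin and Wang (2023), and Kolb et al. (2023). For general $A$, including total variation, Poon and Peyré (2022) keep the equation $A\theta=u\odot v$ as a constraint and solve an inner problem at each step. Our results limit what a low-degree substitution can do in its place. Elad et al. (2007) observed that rewriting an analysis prior with a dictionary can require exponentially many atoms. A factorized dictionary is one particular quadratic parametrization, whereas Theorem 1 covers every degree and every orthogonal group.

That gradients are tangent to fixed spaces is classical (Palais, 1979). Invariant subspaces without symmetry are known in network dynamics (Golubitsky and Stewart, 2006). Zhao et al. (2025) study the invariant manifolds of neural networks and show that, for generic two-layer networks, all of them are induced by symmetries. We are not aware of an earlier separation in size between symmetric and general absorbing subspaces. In linear programming, Yannakakis (1991) and Kaibel et al. (2012) study the cost of preserving a symmetry that the problem already has. Here the designer is free to add any symmetry.

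Several proof ideas are borrowed. Bounding complexity by dimension over a subfield follows Shoup and Smolensky (1997). The potential in Appendix A.3 is a variant of the support functionals of Strassen (1991), and is related to the $G$-stable rank of Derksen (2022). Theorem 4 combines the parity checks of Reed (1954) with the stabilizers of hypergraph states (Rossi et al., 2013).

## 5 Conclusion

Every mirror gives a constraint, but this mechanism does not scale to general systems of constraints. For generic systems with $n=2d$, symmetry costs $2^{\Theta(n/k)}$ parameters at degree $k$, although a cubic map of polynomial size locks in the same patterns.

Three gaps remain. The exponents in Corollary 1 differ by a factor of two when $d$ is proportional to $n$. The exponents in Theorem 3 scale as $1/k^2$ and $1/k$. Finally, we have no superpolynomial lower bound for total variation when arbitrary symmetries are allowed.

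## References

- Derksen, H. The G-stable rank for tensors and the cap set problem. *Algebra & Number Theory*, 2022.
- Elad, M., Milanfar, P., and Rubinstein, R. Analysis versus synthesis in signal priors. *Inverse Problems*, 2007.
- Golubitsky, M. and Stewart, I. Nonlinear dynamics of networks: the groupoid formalism. *Bull. AMS*, 2006.
- Hoff, P. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 2017.
- Kaibel, V., Pashkovich, K., and Theis, D. O. Symmetry matters for sizes of extended formulations. *SIAM J. Discrete Math.*, 2012.
- Kolb, C., Müller, C. L., Bischl, B., and Rügamer, D. Smoothing the edges. arXiv:2307.03571, 2023.
- Palais, R. *The classification of G-spaces*. Mem. AMS 36, 1960.
- Palais, R. The principle of symmetric criticality. *Comm. Math. Phys.*, 1979.
- Poon, C. and Peyré, G. Smooth over-parameterized solvers for non-smooth structured optimization. arXiv:2205.01385, 2022.
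- Reed, I. A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Inf. Theory*, 1954.
- Rossi, M., Huber, M., Bruß, D., and Macchiavello, C. Quantum hypergraph states. *New J. Phys.*, 2013.
- Shoup, V. and Smolensky, R. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 1997.
- Strassen, V. Degeneration and complexity of bilinear maps: some asymptotic spectra. *J. Reine Angew. Math.*, 1991.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
- Zhao, J., Luo, T., and Zhang, Y. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564, 2025.
- Ziyin, L. Symmetry induces structure and constraint of learning. *ICML*, 2024.
- Ziyin, L. and Wang, Z. spred: Solving $L_1$ penalty with SGD. *ICML*, 2023.

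## A Proofs

We write $\Pi_V$ for the orthogonal projection onto $V$, and $\mathbb A$ for the field of real algebraic numbers.

### A.1 Proof of Theorem 1

**Part 1.** Let $r$ be the least integer with $2^{r(k-1)}\ge N$, so that $2^r<2N^{1/(k-1)}$. There are $2^{r(k-1)}$ tuples $\chi=(\chi_1,\dots,\chi_k)$ of vectors in $\mathbb F_2^r$ with zero sum. Assign vectors $v_\chi\in\mathbb R^d$ to them so that each atom is spanned by some $v_\chi$. Using variables $w_{t,\xi}$ for $t\in[k]$ and $\xi\in\mathbb F_2^r$, define
$$U(w)=\sum_\chi v_\chi\prod_{t=1}^kw_{t,\chi_t}.$$

Fix $\chi$. For $a\in\mathbb F_2^r$, consider the sign flip
$$w_{t,\xi}\mapsto(-1)^{a\cdot(\xi+\chi_t)}w_{t,\xi}.$$
It preserves every monomial of $U$, because all tuples have zero sum. The common fixed space of these flips consists of the vectors supported on the $k$ coordinates $(t,\chi_t)$, and $U$ maps it onto $\mathbb Rv_\chi$. Negating all variables for two values of $t$ is also a symmetry, and these symmetries together fix only $0$.

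Let $T$ be the sum of $d$ copies of $U$ on disjoint variables. A pattern is a sum of at most $d$ atoms. Use one copy for each of these atoms, and restrict the remaining copies to $0$. All mirrors used are diagonal, and $m=dk2^r$. ∎

Both lower bounds start by lowering the degree.

**Lemma 1.** *Let $V_1,\dots,V_N$ be absorbing. Suppose $T$ maps $V_i$ into a line $F^i$ through the origin and is nonconstant on $V_i$. Then some polynomial map $T'$ with at most $M$ monomials sends each $V_i$ into $F^i$ and does not vanish identically on any $V_i$.*

*Proof.* For $w\in V_i$ and any $y\in\mathbb R^m$, absorption gives $DT(w)y=DT(w)\Pi_{V_i}y\in F^i$. The vectors $y$ for which this vanishes for all $w\in V_i$ form a proper subspace. Choose $y$ outside these $N$ subspaces and put $T'(w)=DT(w)y$. Its degree is at most $k-1$, so it has at most $M$ monomials. ∎

**Part 2.** Diagonalize the mirrors in a common orthonormal basis. The subspace of each atom is then a coordinate subspace. The restriction of $T'$ to it is nonzero and takes values in the atom. Hence some coefficient vector of $T'$ spans that atom. Different atoms need different coefficients, so $M\ge N$. ∎

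For part 3, we use Tarski's quantifier elimination and two published facts.

- **(F1)** A compact Lie group has at most countably many conjugacy classes of closed subgroups (Palais, 1960).
- **(F2)** A semialgebraic equivalence relation defined over $\mathbb A$ has a semialgebraic set of representatives, one per class, defined over $\mathbb A$. This is definable choice (van den Dries, 1998, Chapter 6, §1), applied over $\mathbb A$ and transferred to $\mathbb R$ by Tarski's principle.

**Lemma 2.** *Let $V_1,\dots,V_N$ be symmetric subspaces of a polynomial map $T$ with symmetry group $G(T)$. There are $Q\in O(m)$ and $g_i\in G(T)$ such that every $Qg_iV_i$ has a basis in $\mathbb A^m$.*

*Proof.* For a subspace $V$, let $G_V$ be the closed subgroup of $G(T)$ that fixes $V$ pointwise. Then $V$ is symmetric exactly when it is the fixed space of $G_V$.

Let $\mathcal X$ be the set of all tuples $(T,V_1,\dots,V_N)$ in which $T:\mathbb R^m\to\mathbb R^d$ has degree at most $k$ and each $V_i$ is symmetric for $T$. Encode a tuple by the coefficients of $T$ and the matrices $\Pi_{V_i}$. Call $(T,V_i)$ and $(\tilde T,\tilde V_i)$ equivalent if there are $Q\in O(m)$ and $g_i\in G(T)$ with
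$$QG(T)Q^T=G(\tilde T),\qquad Qg_iV_i=\tilde V_i\quad\text{for all }i.$$
Both $\mathcal X$ and this equivalence relation are given by first-order formulas with rational coefficients. They are therefore semialgebraic over $\mathbb A$.

There are only countably many classes. By (F1), we can conjugate $G(T)$ to one of countably many groups. By (F1) again, we can conjugate each $G_{V_i}$ within that group to one of countably many subgroups. These subgroups determine the subspaces.

The set of representatives from (F2) is thus countable and semialgebraic, hence finite. A finite semialgebraic set defined over $\mathbb A$ consists of algebraic points. So the representative of our tuple has algebraic projection matrices, whose columns supply the bases. ∎

**Lemma 3.** *Let $E\subseteq\mathbb R$ be a field, and let the entries of $a_1,\dots,a_n\in\mathbb R^d$ be algebraically independent over $E$. For each $S\subseteq[n]$ of size $d-1$, let $w_S$ be any nonzero vector orthogonal to all $a_i$ with $i\in S$. Define*
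$$g_E=\max_{\lambda\in E^d}\ \dim_E\operatorname{span}_E\{\lambda^Tw_S\}_S .$$
*Then $g_E^2\ge\binom n{d-1}$ and $d!\,g_E\ge\binom n{d-1}$.*

*Proof.* Both claims are immediate if $d=1$ or $n<d-1$, so assume otherwise.

*First bound.* Write $w_S=c_S\Delta_S$, where $c_S\neq0$ and $\Delta_S$ is the vector of signed maximal minors of the rows in $S$. Let $K$ be the field generated over $E$ by the entries $a_{ij}$. Since $K$ is infinite, there is a $K$-linear map $\tau:\operatorname{span}_K\{c_S\}\to K$ that is nonzero at every $c_S$. Apply it to each coordinate to obtain $\bar w_S=\tau(c_S)\Delta_S\in K^d$. For each $j$, the coordinates $\bar w_{S,j}$ span at most $g_E$ dimensions over $E$.

Order monomials lexicographically, with $a_{11}>a_{12}>\dots>a_{1d}>a_{21}>\cdots$. For a nonzero element of $K$, let $\nu\in\mathbb Z^{n\times d}$ be the leading exponent of its numerator minus that of its denominator. Elements with distinct $\nu$ are linearly independent over $E$, as one sees by clearing denominators. Hence $\nu(\bar w_{S,1})$ and $\nu(\bar w_{S,d})$ each take at most $g_E$ values.

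The leading monomial of a minor is its main diagonal. For $S=\{i_1<\dots<i_{d-1}\}$, the unknown scalar cancels in the difference
$$\nu(\bar w_{S,1})-\nu(\bar w_{S,d})=\sum_{t=1}^{d-1}\big(e_{i_t,t+1}-e_{i_t,t}\big),$$
where $e_{i,j}$ is a matrix unit. The nonzero rows of this matrix are exactly those in $S$. All these differences are therefore distinct, which gives $\binom n{d-1}\le g_E^2$.

*Second bound.* We use induction on $d$. Let $E_i$ be the field obtained by adjoining the entries of $a_1,\dots,a_i$ to $E$. Let $X_i\subseteq\mathbb R$ be the $E_i$-span of all coordinates of all $w_S$, and put $x_i=\dim_{E_i}X_i$. Then $x_0\le d\,g_E$. We claim that
$$x_{i-1}-x_i\ge\binom{n-i}{d-2}\Big/(d-1)!.\tag{2}$$
Summing (2) over $i=1,\dots,n$ gives $d\,g_E\ge\binom n{d-1}/(d-1)!$, as required.

To prove (2), choose an $E_{i-1}$-basis $\beta=(\beta_l)$ of $X_{i-1}$. Write $w_S=\sum_l\beta_lc_{S,l}$ with $c_{S,l}\in E_{i-1}^d$. Let $C(\lambda)$ be the matrix $(\lambda^Tc_{S,l})$, with rows indexed by the sets $S$ whose least element is $i$. For these sets, $(C(\lambda)\beta)_S=\lambda^Tw_S$.

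In particular, $C(a_i)\beta=0$. The rows of $C(a_i)$ are thus $E_i$-linear relations among the $\beta_l$, which span $X_i$. It follows that
$$x_{i-1}-x_i\ge\operatorname{rank}C(a_i).$$
Each minor of $C(\lambda)$ is a polynomial in $\lambda$ over $E_{i-1}$, so it vanishes at $a_i$ only if it vanishes identically. For every $\lambda\in E_i^d$, this gives
$$\operatorname{rank}C(a_i)\ge\operatorname{rank}C(\lambda)\ge\dim_{E_i}\operatorname{span}_{E_i}\{\lambda^Tw_S:\min S=i\}.\tag{3}$$

Now choose $B\in E_i^{d\times(d-1)}$ whose columns span $a_i^\perp$, and write $w_S=Bw_S'$ when $\min S=i$. The vectors $B^Ta_j$ for $j>i$ have algebraically independent entries over $E_i$. Each $w'_S$ is nonzero and orthogonal to those with $j\in S\setminus\{i\}$. The induction hypothesis therefore applies over $E_i$, with $n-i$ vectors in dimension $d-1$. Since $B^T$ maps $E_i^d$ onto $E_i^{d-1}$, some $\lambda$ makes the right side of (3) at least $\binom{n-i}{d-2}/(d-1)!$. This proves (2). ∎

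**Part 3.** Almost every $A$ has entries that are algebraically independent over $\mathbb A$. Suppose $T$ enforces such an $A$ by symmetry, and let $V_S$ be the subspace of the atom $F_S$, where $|S|=d-1$.

Using Lemma 2, replace $T$ by $T\circ Q^T$ and $V_S$ by $Qg_SV_S$. The new subspaces are symmetric, have the same images, and have algebraic bases. Take $T'$ from Lemma 1. Algebraic points are dense in $V_S$, so some $v_S\in V_S\cap\mathbb A^m$ satisfies
$$w_S:=T'(v_S)\in F_S\setminus\{0\}.$$
Every $w_S$ lies in the $\mathbb A$-span of the at most $M$ coefficient vectors of $T'$. Hence $g_{\mathbb A}\le M$, and Lemma 3 gives both bounds. ∎

**Part 4.** For each pattern $F$, choose $S$ such that the submatrix $A_S$ has independent rows and kernel $F$. Let $s_F$ be the indicator of $S$. Let $\Lambda_F$ equal $A_S^T(A_SA_S^T)^{-1}$ on the columns in $S$ and vanish on the others. Then
$$\Lambda_FA=\Lambda_F\operatorname{diag}(s_F)A=I-\Pi_F.$$
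Fix $\epsilon>0$ with $\epsilon(1+\|s_F\|^2+\|\Lambda_F\|^2)<1$ for all $F$, where matrices carry the Frobenius norm. Choose $z_F>0$ so that $u_F=(1,z_F,s_F,\Lambda_F)$ satisfies $\epsilon\|u_F\|^2=1$. For all $t$ and $x$,
$$T(tu_F,x)=t^2\Pi_Fx.\tag{4}$$
So $T$ maps $V_F=\mathbb Ru_F\times F$ onto $F$.

Let $x\in F$. Then $Ax$ vanishes on $S$, so $s_F\odot Ax=0$, and $\Lambda_F(\delta s\odot Ax)=0$ for every $\delta s$. Differentiating (1) therefore gives
$$DT(tu_F,x)(\delta u,\delta x)=2\epsilon t\langle u_F,\delta u\rangle\,x+t^2\Pi_F\,\delta x.$$
This vanishes on $V_F^\perp$, so $V_F$ is absorbing. The number of parameters is $2+n+nd+d$. ∎

### A.2 Proof of Theorem 2

Let $q(u)$ list the entries of
$$s\odot s-u_0s,\qquad \Lambda(u_0I-\operatorname{diag}s),\qquad(\Lambda A-u_0I)A^T\operatorname{diag}s,\qquad\epsilon\|u\|^2-u_0^2.$$
All four vanish on $\mathbb Ru_F$. Hence $T_\kappa$ and $T$ have the same values and first derivatives on $V_F$, and $T_\kappa$ enforces $A$.

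We claim that $\ker Dq(tu_F)=\mathbb Ru_F$ for $t\ne0$. The kernel contains $u_F$, so it suffices to show that a kernel vector with $\delta u_0=0$ is zero. The first expression gives $(2s_F-\mathbf 1)\odot\delta s=0$, so $\delta s=0$. The second shows that $\delta\Lambda$ vanishes outside the columns in $S$. The third gives $\delta\Lambda_SA_SA_S^T=0$, so $\delta\Lambda=0$. The fourth gives $z_F\,\delta z=0$.

Write $\Phi_\kappa$ for the objective. On $V_F$, use the coordinates $t>0$ and $\theta=t^2x$. Then
$$\Phi_\kappa=L(\theta)+\gamma\big(t^2/\epsilon+\|\theta\|^2/t^4\big).$$
For $\theta\ne0$, the bracket has a unique nondegenerate minimum in $t$, with value $c\|\theta\|^{2/3}$ for a constant $c>0$. By the implicit function theorem, $L+c\gamma\|\theta\|^{2/3}$ has a nondegenerate local minimum on $F$ for small $\gamma$, and it tends to $\theta^*$. This gives a nondegenerate local minimum $w^*=(tu_F,x)$ of $\Phi_\kappa|_{V_F}$, independent of $\kappa$. By absorption, it is a critical point on $\mathbb R^m$.

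Put $g=\nabla L(T(w^*))$. Stationarity under rescaling of $x$ gives $t^2g^Tx=-2\gamma\|x\|^2<0$. The Hessian form at $w^*$ is
$$\nabla^2\Phi_\kappa[\delta w]=\nabla^2\Phi_0[\delta w]+2\kappa\,|g^Tx|\,\|Dq(tu_F)\delta u\|^2.$$
The last term is positive semidefinite, with kernel $\mathbb Ru_F\times\mathbb R^d$. On this kernel, (4) shows that $\Phi_0$ is the restricted objective plus $\gamma\|(I-\Pi_F)x\|^2$, so its Hessian is positive definite there. By compactness of the unit sphere, the full Hessian is positive definite for large $\kappa$.

Finally, after a $C^2$-small change of $L$, the restricted minimum persists in $V_F$. It is still a critical point on $\mathbb R^m$ by absorption, and its Hessian is still positive definite. ∎

### A.3 Proof of Theorem 3

We construct a potential that must shrink whenever we choose between two conflicting absorbing subspaces. Identify a homogeneous polynomial $f$ of degree $k$ on a Euclidean space $H$ with a symmetric tensor in $H^{\otimes k}$. Put $f_V=\Pi_V^{\otimes k}f$, which is the polynomial $f\circ\Pi_V$. If $V$ is absorbing for $f$, polarization shows that
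$$\text{applying }\Pi_V\text{ to }f\text{ in any }k-1\text{ slots already gives }f_V.\tag{5}$$

A basis of $H$ with weights $z(e)\ge0$ defines a *filtration* $\mathcal E(y)=\operatorname{span}\{e:z(e)\ge y\}$ for $y>0$. Its *size* is
$$|\mathcal E|=\sum_ez(e)=\int_0^\infty\dim\mathcal E(y)\,dy.$$
A linear image of a filtration, or its intersection with a subspace, is a filtration of no larger size. Any two flags have a common adapted basis, so the basis of a filtration can be chosen to contain a basis of any given subspace.

Filtrations $\mathcal E_1,\dots,\mathcal E_k$ *cover* $f$ if
$$f\in\sum_{y_1\cdots y_k\ge1}\mathcal E_1(y_1)\otimes\dots\otimes\mathcal E_k(y_k).$$
Equivalently, every basis tensor that occurs in $f$ has weights with product at least one. Let $\mu(f)$ be the infimum of the cost $\prod_t|\mathcal E_t|$ over all covers. For $f\ne0$, we have $1\le\mu(f)\le(\dim H)^k$.

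**Lemma 4.** *If $V^0,V^1$ are absorbing for $f\ne0$, and $f$ vanishes on $Y=V^0\cap V^1$, then*
$$\mu(f_{V^0})+\mu(f_{V^1})\le(2-2/k)\,\mu(f).$$

*Proof.* Take a cover of cost $C$. Let $\pi=\max_t|\mathcal E_t\cap Y^\perp|/|\mathcal E_t|$, and suppose the maximum is attained at $t_0$.

By (5), $f_{V^b}$ is covered by $\Pi_{V^b}\mathcal E_t$ in the slots $t\ne t_0$ and by $\mathcal E_{t_0}$ in slot $t_0$. Since $f_{V^b}\in(V^b)^{\otimes k}$, a basis adapted to $V^b$ shows that $\mathcal E_{t_0}$ can be replaced by $\mathcal E_{t_0}\cap V^b$. Every subspace $Z$ satisfies
$$\dim(Z\cap V^0)+\dim(Z\cap V^1)\le\dim Z+\dim(Z\cap Y)\le2\dim Z-\dim(Z\cap Y^\perp).$$
Taking $Z=\mathcal E_{t_0}(y)$ and integrating gives
$$\mu(f_{V^0})+\mu(f_{V^1})\le(2-\pi)C.\tag{6}$$

Next, choose the basis in each slot to contain a basis of $Y^\perp$. The space $Y$ is absorbing and $f_Y=0$, so applying $\Pi_Y$ in any $k-1$ slots annihilates $f$. Within each basis, the vectors outside $Y^\perp$ have independent images under $\Pi_Y$. Hence every basis tensor occurring in $f$ has at least two factors in $Y^\perp$.

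For $\eta>0$, multiply the weights of all basis vectors in $Y^\perp$ by $1+\eta$. Then divide all weights in the first slot by $(1+\eta)^2$. The result is still a cover, so
$$\mu(f)\le C\,(1+\eta\pi)^k/(1+\eta)^2.\tag{7}$$
Take covers with $C\to\mu(f)$ and $\pi\to\pi^*$. By (7), $(1+\eta)^2\le(1+\eta\pi^*)^k$ for every $\eta>0$. Letting $\eta\to0$ gives $\pi^*\ge2/k$, and (6) finishes the proof. ∎

**Part 1.** Form two disjoint connected sets of pixels. The set $C_0$ consists of the first column and the rows congruent to $1$ modulo $4$, without their last pixels. The set $C_1$ consists of the last column and the rows congruent to $3$ modulo $4$, without their first pixels. The interior pixels in even rows number $h$, and each is adjacent to both $C_0$ and $C_1$. Call them *free*.

Any union of $C_1$ with free pixels is connected and has a connected complement that contains the top-left pixel. Its indicator therefore spans an atom, which proves $N\ge2^h$.

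Let $f_0$ be the difference of two coordinates of $T$, one in $C_0$ and one in $C_1$. For a free pixel $j$ and $b\in\{0,1\}$, let $W_j^b$ be the intersection of the subspaces $V_e$ over all edges inside $C_0$, all edges inside $C_1$, and one edge from $j$ to $C_b$. These subspaces are absorbing for $f_0$, and they have two further properties.

- $f_0$ vanishes on $W_j^0\cap W_j^1$, since the imposed edges connect $C_0$ to $C_1$.
- For each $\sigma\in\{0,1\}^h$, $f_0$ is not identically zero on $\bigcap_jW_j^{\sigma_j}$. Indeed, the image of this subspace contains the indicator of $C_1\cup\{j:\sigma_j=1\}$.

Homogenize by putting $f(w_0,w)=w_0^kf_0(w/w_0)$ on $H=\mathbb R^{m+1}$. The subspaces $V_j^b=\mathbb R\times W_j^b$ are absorbing for $f$ and have the same two properties.

We now choose $\sigma_1,\sigma_2,\dots$ in turn. Put $H_0=H$ and $H_j=H_{j-1}\cap V_j^{\sigma_j}$. The polynomial $f_{H_{j-1}}$ is nonzero. The two subspaces $H_{j-1}\cap V_j^b$ are absorbing for it, and it vanishes on their intersection. By Lemma 4, some choice of $\sigma_j$ gives $\mu(f_{H_j})\le(1-1/k)\,\mu(f_{H_{j-1}})$. Since $f_{H_h}\ne0$,
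$$1\le\mu(f_{H_h})\le e^{-h/k}(m+1)^k.\qquad∎$$

**Part 2.** Split $[n]$ into $b$ blocks of size at most $\lceil n/b\rceil$. Introduce $x\in\mathbb R^d$, and a variable $g_{B,J}$ for each block $B$ and each $J\subseteq B$. Define
$$T(g,x)=\sum_{J\subseteq[n]}\Big(\prod_Bg_{B,J\cap B}^2\Big)\,\Pi_{F_{[n]\setminus J}}\,x.$$
Let the $i$-th mirror negate every $g_{B,J}$ with $i\in J$. On the common fixed space of the mirrors in $S$, only terms with $J\cap S=\emptyset$ survive, and they lie in $F_S$. Setting $g_{B,B\setminus S}=1$ for each $B$, and all other $g$ to zero, gives $T=\Pi_{F_S}x$. The image is therefore exactly $F_S$. ∎

### A.4 Proof of Theorem 4

Put $k=2^\rho$ and $r=\rho\lceil d^{1/\rho}\rceil$. Then $\binom r\rho\ge d$, so there are distinct sets $I_1,\dots,I_d\subseteq[r]$ of size $\rho$. Let $Y_j\subseteq\mathbb F_2^r$ be the coordinate subspace on $I_j$. For $w:\mathbb F_2^r\to\mathbb R$, define $U(w)\in\mathbb R^d$ by
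$$U_j(w)=\sum_{x\in\mathbb F_2^r}\Big(w(x)^k-\prod_{y\in Y_j}w(x+y)\Big).$$

Given $v\in\{0,1\}^d$, let $\phi(x)=\sum_jv_j\prod_{i\in I_j}x_i$ over $\mathbb F_2$. The monomial of $I_j$ sums to $1$ over each coset of $Y_j$. Every other monomial of $\phi$ omits a variable of $I_j$ and sums to $0$. Thus
$$\sum_{y\in Y_j}\phi(x+y)=v_j\quad\text{for all }x.\tag{8}$$

For $a\in\mathbb F_2^r$, define
$$(R_aw)(x)=(-1)^{\phi(x)+\phi(x+a)}\,w(x+a).$$
This is an orthogonal involution. It preserves $\sum_xw(x)^k$ because $k$ is even. By (8), it permutes the products in $U_j$ with sign $(-1)^{v_j+v_j}=1$. Hence it is a mirror of $U$.

The common fixed space of the $R_a$ is the line $w=t(-1)^\phi$. On this line, (8) gives $U(w)=2^{r+1}t^kv$. So $U(w)-U(w')$ maps the product of two such lines onto $\mathbb Rv$. Also, $-I$ is a mirror of $U$ that fixes only $0$.

Let $T$ be the sum of $d$ such differences on disjoint variables. As in part 1 of Theorem 1, every sum of at most $d$ atoms is the image of a common fixed space of mirrors. The number of parameters is $2d\cdot2^r$. ∎
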